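# Statistical and Computational Limits of Loss-dependent Robustness Bounds for Pairwise Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robustness bounds for pairwise learning are computed from the numbers of examples in the $K$ cells of a partition and from the $K\times K$ table of mean losses on pairs of cells. We determine, for each table, how narrow such a bound can be. The bound must hold for all distributions and algorithms with a small fixed failure probability. Its width is averaged over relabellings of the cells and over cell probabilities drawn from a symmetric Dirichlet law whose total weight is the sample size $n$. For $K$ and $n$ above an absolute constant, the optimal width is, up to constant factors and an additive $O(1/n)$, a sorted $\ell_1$ norm of the centred row means plus a cut-type norm of the doubly centred table. One distribution-free bound attains this width for all tables, and a polynomial-time bound does so when $K\le n$. Under the planted clique hypothesis, for any $\gamma\in(0,1]$, every polynomial-time bound has constant width on some tables with $K\le n^{1+\gamma}$ whose optimal width is at most $n^{-\gamma/20}$. Pointwise losses have no such gap.

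**Keywords:** Pairwise learning, Algorithmic robustness, Lower bounds, Computational complexity

## 1. Introduction

Algorithmic robustness explains generalization through a partition of the sample space on whose cells the learned loss is nearly constant (Xu and Mannor, 2012). Bellet and Habrard (2015) carried this idea to metric learning and obtained a remainder of order $\sqrt{K/n}$. Following the pointwise analysis of Kawaguchi et al. (2022), Wu et al. (2025) made the pairwise remainder depend on the data in two ways. They count only occupied cells, and they weight each cell by the largest mean loss in its row of the loss table.

It is natural to ask how much more can be extracted from this table. A worst-case lower bound cannot answer the question, because the purpose of a loss-dependent bound is to be small on favourable losses. One needs a lower bound for each table separately, valid against every way of using the table. Since the pairwise risk is quadratic in the cell probabilities, one should also ask whether the best bound can be computed.

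In this work, we answer both questions when widths are averaged over a symmetric Dirichlet law on the cell probabilities and over relabellings of the cells. We define an explicit seminorm $\Gamma$ and prove that, for every table, no valid bound has average width of smaller order than $\Gamma$, apart from an additive $O(1/n)$. We then give a matching bound, which implies those of Wu et al. (2025) up to constants and can be polynomially smaller. The optimal width is attainable in polynomial time when $K\le n$. Under standard complexity hypotheses, this fails once $K$ may be as large as $n^{1+\gamma}$.

The main step is a coupling. A constant fraction of the Dirichlet posterior is independent of the data. We rearrange this fraction to suit the given table, without changing what the bound observes.

## 2. Related Work

### 2.1. Related work on algorithmic robustness

The closest results are those of Kawaguchi et al. (2022) and Wu et al. (2025), which are upper bounds. For the underlying multinomial problem, Cohen et al. (2020) gave empirical total variation bounds with no dependence on $K$, and Qian et al. (2020) showed that the order $\sqrt{K/n}$ is necessary in the worst case. Total variation corresponds to a supremum over all bounded losses, so these results do not identify the best bound for a given loss. Our decomposition into a linear and a degenerate quadratic term is the Hoeffding decomposition, used for ranking by Clémençon et al. (2008).

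### 2.2. Related work on optimality and complexity of bounds

Van Parys et al. (2021) proved that maximizing a pointwise risk over a relative entropy ball is optimal in a large-deviation sense. Our upper bound also maximizes over a confidence set, but we allow $K$ to grow with $n$ at fixed confidence. Gastpar et al. (2024a) showed that algorithm-independent bounds cannot be uniformly tight in overparameterized settings. Estimators that know the algorithm, studied by Gastpar et al. (2024b) and Feldman et al. (2026), are outside our model.

Several of our tools are borrowed. Relabelling symmetry is used to define instance optimality by Valiant and Valiant (2016). Sorted norms with logarithmic weights appear in sparse regression (Bellec et al., 2018). Our semidefinite relaxation follows Alon and Naor (2006); see Bhattiprolu et al. (2021) for general symmetric norms. Planted clique reductions for statistical and certification problems appear in Berthet and Rigollet (2013) and Wang et al. (2016).

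## 3. Preliminaries

Let $\mathbf s=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mu$ on $\mathcal Z$. Let $\ell$ be a symmetric nonnegative pairwise loss with $\ell(f,z,z)=0$. For the output $\mathcal A_{\mathbf s}$ of an algorithm, write
$$\mathcal L(\mathcal A_{\mathbf s})=\mathbb E_{z,z'\sim\mu}\,\ell(\mathcal A_{\mathbf s},z,z'),\qquad \mathcal L_{\rm emp}(\mathcal A_{\mathbf s})=\frac1{n^2}\sum_{i,j=1}^n\ell(\mathcal A_{\mathbf s},z_i,z_j).$$

**Definition 1 (Robustness; Bellet and Habrard, 2015)** An algorithm is $(K,\epsilon(\cdot))$-robust if there is a fixed partition $\{C_k\}_{k=1}^K$ of $\mathcal Z$ such that, for every $\mathbf s$,
$$|\ell(\mathcal A_{\mathbf s},z_i,z_j)-\ell(\mathcal A_{\mathbf s},z,z')|\le\epsilon(\mathbf s)$$
whenever $z$ shares a cell with $z_i$ and $z'$ shares a cell with $z_j$.

Let $p_k=\mu(C_k)$, let $N_k$ count the examples in $C_k$, and put $\hat p=N/n$. Let $\mathcal T_{\mathbf s}=\{k:N_k\ge1\}$, $T=|\mathcal T_{\mathbf s}|$ and $T_1=|\{k:N_k=1\}|$. Define
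$$A_{ij}=\mathbb E[\ell(\mathcal A_{\mathbf s},z,z')\mid z\in C_i,\ z'\in C_j],\qquad F_A(q)=q^\top Aq,$$
with $A_{ij}=0$ if $p_ip_j=0$. Definition 1 gives
$$\mathcal L(\mathcal A_{\mathbf s})=F_A(p),\qquad |\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})-F_A(\hat p)|\le\epsilon(\mathbf s).\tag{3.1}$$

A robustness bound therefore amounts to an interval for $F_A(p)$ computed from $(A,N)$. We use the word *table* for a symmetric matrix in $[0,1]^{K\times K}$ with zero diagonal. Taking $\mathcal Z=[K]$, any rule that selects a table from the counts is a $(K,0)$-robust algorithm.

**Definition 2 (Certificate)** A *$\delta$-certificate* is a possibly randomized map $I$ from pairs $(A,N)$ to intervals such that, for every probability vector $p$ and every map $N\mapsto A(N)$ into tables,
$$\mathbb P_{N\sim{\rm Mult}(n,p)}\big(F_{A(N)}(p)\in I(A(N),N)\big)\ge1-\delta.$$

We write $x_1^*\ge x_2^*\ge\cdots$ for the sorted absolute entries of a vector $x$, and take square roots coordinatewise. For a permutation $\pi$, put $x_i^\pi=x_{\pi(i)}$ and $A^\pi_{ij}=A_{\pi(i)\pi(j)}$. The principal submatrix on $S\subseteq[K]$ is $A_S$, and $J$ is the all-ones matrix. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_\delta$ depends only on $\delta$.

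## 4. Algorithmic Robustness and Optimal Certificates

### 4.1. Optimal width

A certificate can favour one particular table by spending half of its failure probability on it. We exclude this by relabelling the cells at random. We also randomize their probabilities.

**Definition 3 (Width)** Let $S\subseteq[K]$ and $m=|S|\ge2$. Draw $p$ from the Dirichlet law on $S$ with all parameters equal to $n/m$, and then draw $N\sim{\rm Mult}(n,p)$. Independently, draw a uniform permutation $\pi$ of $S$, fixing the other cells. The *width* of $I$ at $(A,S)$ is the expected length
$$\mathcal W(I;A,S)=\mathbb E\,|I(A^\pi,N)|.$$

For $m\ll n$, this law perturbs the uniform distribution on $S$ at the scale of the sampling error. For $m>n$, most of its mass lies on $O(n)$ unknown cells. If $I$ is unchanged when $A$ and $N$ are relabelled together, as the bounds of Wu et al. (2025) are, then $\pi$ can be omitted.

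We now define the complexity of a symmetric $m\times m$ matrix $B$. Put $r=\min\{m,n\}$ and
$$\lambda_j=\ln\frac{er}{j},\qquad w_j=\sqrt{\frac{\lambda_j}{nr}}+\frac{\lambda_j}{n}\qquad(1\le j\le r),$$
with $w_j=0$ for $r<j\le m$. Let $\mathcal B\subset\mathbb R^m$ be the convex hull of the signed permutations of $w$. Let $u$ be the uniform probability vector and $\Pi=\mathrm{Id}-J/m$. Define $\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1(B)=\max_{x\in\mathcal B}u^\top B\Pi x=\sum_jw_j(\Pi Bu)^*_j,\qquad \Gamma_2(B)=\max_{x,y\in\mathcal B}x^\top\Pi B\Pi y.\tag{4.1}$$
Both terms are invariant under relabelling.

**Theorem 4 (Main result)** *There are absolute constants $c,C,\delta_0>0$ such that the following hold for every table $A$ and every $S\subseteq[K]$ with $\min\{|S|,n\}\ge4000$.*

*(a) Every $\delta$-certificate $I$ with $\delta\le\delta_0$ satisfies*
$$\mathcal W(I;A,S)\ge c\,\Gamma(A_S)-C/n.$$

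*(b) There are a distribution on $S$ and a $(K,0)$-robust algorithm that outputs only relabellings of $A$ within $S$, such that*
$$\mathbb E|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})|\ge c\,\Gamma(A_S)-C/n.$$

A single certificate matches this bound without knowing $S$. Put $\psi(t)=e^{t^2/2}-1$. Let $\mathcal P_{\mathbf s}$ consist of the probability vectors $q$ on $[K]$ satisfying
$$\sum_{k=1}^K\psi\big(\sqrt{nq_k}-\sqrt{N_k}\big)\le\frac{180\,T}{\delta^2},\qquad \sum_{k\notin\mathcal T_{\mathbf s}}q_k\le\frac{3(T_1+1)}{\delta n}.\tag{4.2}$$
The second constraint is a form of the missing mass estimate of Good (1953). Define $I_*(A,N)=[\min_{\mathcal P_{\mathbf s}}F_A,\ \max_{\mathcal P_{\mathbf s}}F_A]$.

**Theorem 5** *Let $\delta\in(0,1)$.*

*(a) For every $p$, we have $p\in\mathcal P_{\mathbf s}$ with probability at least $1-\delta$. Hence $I_*$ is a $\delta$-certificate, and on this event every $(K,\epsilon(\cdot))$-robust algorithm with the given partition satisfies*
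$$|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})|\le\epsilon(\mathbf s)+\max_{q\in\mathcal P_{\mathbf s}}|F_A(q)-F_A(\hat p)|.$$

*(b) If $S=[K]$ or $n\ge3|S|\ln|S|$, then every table satisfies*
$$\mathcal W(I_*;A,S)\le C_\delta\big(\Gamma(A_S)+1/n\big).$$

The second case in (b) allows $K$ to be arbitrarily large. It covers data that occupy a small part of the partition, which is the motivating case for data-dependent robustness. For comparison, we recall the existing pairwise bound, with constants suppressed.

**Proposition 6 (Wu et al., 2025, Theorem 5)** *Let $\alpha_k=\max_jA_{kj}$ and $\alpha^c=\max_{k\notin\mathcal T_{\mathbf s}}\alpha_k$, where an empty maximum is zero. For a $(K,\epsilon(\cdot))$-robust algorithm, with probability at least $1-\delta$,*
$$|\mathcal L(\mathcal A_{\mathbf s})-\mathcal L_{\rm emp}(\mathcal A_{\mathbf s})|\le\epsilon(\mathbf s)+\frac Cn\sum_{k\in\mathcal T_{\mathbf s}}(\alpha_k+\alpha^c)\Big(\sqrt{N_k\ln(2K/\delta)}+\ln(2K/\delta)\Big).$$

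**Remark 7 (Comparison)** Theorem 5(a) implies Proposition 6 with $T$ in place of $K$. Indeed, let $q\in\mathcal P_{\mathbf s}$ and $\Lambda=\ln(181T/\delta^2)$. Then $|q_k-\hat p_k|\le(2\sqrt{2\Lambda N_k}+2\Lambda)/n$. The mass of $q$ on empty cells is at most the sum of these deviations over occupied cells. It remains to use $|F_A(q)-F_A(\hat p)|\le2\sum_k\alpha_k|q_k-\hat p_k|$. Section 5 shows that the improvement can be polynomial.

### 4.2. Computation

In this subsection $\delta$ is fixed and tables have rational entries. Polynomial time means polynomial in $K$, $n$ and the bit length of the table.

**Theorem 8** *There is a deterministic polynomial-time $\delta$-certificate $I$ such that $\mathcal W(I;A,S)\le C_\delta(\Gamma(A_S)+1/n)$ for every table, both when $S=[K]$ with $K\le n$ and when $n\ge3|S|\ln|S|$.*

We use two standard hypotheses. The *planted clique hypothesis* implies that no randomized polynomial-time test distinguishes, with error tending to zero, the random graph $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^{1/3}\rceil$ random vertices. The *randomized exponential time hypothesis* says that 3-SAT has no bounded-error algorithm running in time subexponential in the number of variables.

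**Theorem 9** *Fix $\gamma\in(0,1]$ and $\delta\le\delta_0$, and assume the planted clique hypothesis. For every randomized polynomial-time $\delta$-certificate $I$, there are arbitrarily large $n$ and tables $A$ with $n<K\le n^{1+\gamma}$ such that*
$$\mathcal W(I;A,[K])\ge c\qquad\text{and}\qquad\mathcal W(I_*;A,[K])\le n^{-\gamma/20}.$$
*Under the randomized exponential time hypothesis instead, the same holds with $n^{-1/(\ln\ln n)^C}$ in place of $n^{-\gamma/20}$.*

**Remark 10 (Pointwise losses)** The proofs of Theorems 4(a) and 5 do not use the zero diagonal, and Theorem 4(a) uses validity only on relabellings of $A$. They therefore apply to pointwise losses, written as $A_{ij}=(a_i+a_j)/2$. In that case $\Gamma_2=0$. For $S=[K]$, the interval (6.6) below attains the optimal width and is computed by sorting, however large $K$ is. Thus the gap in Theorem 9 comes from the pairwise interaction.

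## 5. Applications to Metric Learning

The first example shows that the lower bounds already apply to certificates designed for Mahalanobis metrics.

**Example 1 (Mahalanobis metrics)** Take the inputs $e_1,\dots,e_K\in\mathbb R^K$. For a table $A$, the matrix $\mathbf M=\mathrm{Id}-A/K$ is positive semidefinite, and $d^2_{\mathbf M}(e_i,e_j)=2+2A_{ij}/K$ for $i\ne j$. The hinge loss $\frac K2(d_{\mathbf M}^2-2)_+$ on similar pairs has table exactly $A$.

In the next two examples $S=[K]$, so $r=\min\{K,n\}$. We use the estimates on $w$ in (6.1) below.

**Example 2 (Two clusters)** Let the loss be zero within each of two clusters of cells and one between them. If the clusters have sizes $K/3$ and $2K/3$, every centred row mean has magnitude at least $1/9$, and $\Gamma\asymp\sqrt{r/n}$. If they have equal sizes, then $\Gamma_1=0$ and $\Gamma_2=\frac12\|w\|_1^2\asymp r/n$.

**Example 3 (Unstructured losses)** Let the entries above the diagonal be independent fair bits. The set $\mathcal B$ has at most $(2K)^r$ extreme points. Hoeffding's inequality and a union bound give $\Gamma\le C\sqrt{\ln(2K)/n}$ with high probability.

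In both examples every row contains a one, with high probability in Example 3. Proposition 6 cannot distinguish these tables, and its expected remainder is at least $c\sqrt{r/n}$ on all of them. This follows from $\sum_k\sqrt{N_k}\ge n^{3/2}(\sum_kN_k^2)^{-1/2}$ and $\mathbb E\sum_kN_k^2\le3n^2/r$. That order is necessary for unequal clusters, but it can be squared for equal clusters. In Example 3 with $K\ge n$, the remainder stays bounded away from zero, while the optimal width vanishes whenever $\ln K=o(n)$.

## 6. Proof

We identify vectors on $S$ with their extensions by zero. We use the standard majorization criterion: $x\in\mathcal B$ if and only if $\sum_{i\le j}x_i^*\le\sum_{i\le j}w_i$ for every $j$ (Marshall et al., 2011).

For $i\le j\le r$ we have $w_i/w_j\le\lambda_i/\lambda_j\le1+\ln(j/i)$. Comparing sums with integrals gives
$$\sum_{i\le j}w_i\le2jw_j,\quad\sum_{i\le j}w_i^2\le5jw_j^2,\quad\sqrt{r/n}\le\|w\|_1\le4\sqrt{r/n},\quad\|w\|_2^2\le20/n.\tag{6.1}$$
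If $m>n$, then $w_j\ge2/n$ for $j\le n$, and so $\|w\|_1\ge2$. Definition (4.1) also gives
$$|F_A(u+\Pi x)-F_A(u)|\le2\rho^2\,\Gamma(A_S)\qquad\text{for }x\in\rho\mathcal B,\ \rho\ge1.\tag{6.2}$$

**Lemma 11** *If $X$ is binomial or unit-scale gamma with mean $a$, then $\mathbb E\psi(\sqrt X-\sqrt a)\le3\min\{1,a\}$. The same holds for $X=np_k$ and $a=n/m$, where $p$ is as in Definition 3 and $k\in S$.*

**Proof** Put $d(x,y)=x\ln(x/y)-x+y$, which is at least $(\sqrt x-\sqrt y)^2$. Chernoff's bound for either tail at level $x$ is $e^{-d(x,a)}$ in the binomial case and $e^{-d(a,x)}$ in the gamma case. Thus $\mathbb P(|\sqrt X-\sqrt a|\ge t)\le2e^{-t^2}$, and integration bounds the expectation by $2$.

For $a\le1$, use $(\sqrt X-\sqrt a)^2\le X+a$ and $\mathbb Ee^{X/2}\le2^a$. The expectation is then at most $e^{1.2a}-1\le3a$.

Finally, if $\Sigma\sim{\rm Gamma}(n)$ is independent of $p$, then $G=\Sigma p_k$ is ${\rm Gamma}(n/m)$ and $np_k=\mathbb E[G\mid p]$. Since $x\mapsto\psi(\sqrt x-\sqrt a)$ is convex, Jensen's inequality gives the last claim. ■

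Define a norm on $\mathbb R^S$ by
$$\|y\|_\circ=\max_{j\le r}\frac1{j\sqrt{\lambda_j}}\sum_{i\le j}y_i^*.$$

**Lemma 12** *(a) Every $y\in\mathbb R^S$ satisfies $\exp(\|y\|_\circ^2/2)\le e\big(1+r^{-1}\sum_k\psi(y_k)\big)$.*

*(b) If $q\in\mathbb R_+^S$ has total mass at most one, then $q-u\in(1+\|\sqrt{nq}-\sqrt{nu}\|_\circ)^2\,\mathcal B$.*

**Proof** (a) Put $R=r^{-1}\sum_k\psi(y_k)$. By Jensen's inequality, the squared average of $y_1^*,\dots,y_j^*$ is at most $2\ln(1+Rr/j)\le2\lambda_j(1+\ln(1+R))$.

(b) Put $y=\sqrt{nq}-\sqrt{nu}$ and $t=\|y\|_\circ$. We have $n|q_k-u_k|\le2\sqrt{n/m}\,|y_k|+y_k^2$ and $y_j^*\le t\sqrt{\lambda_j}$. Hence $(q-u)_j^*\le(1+t)^2w_j$ for $j\le r$. If $m>r$, the remaining partial sums are at most $2\le\|w\|_1$. ■

Since $\sum_k\min\{1,np_k\}\le r$, Lemmas 11 and 12(a) show that, under Definition 3,
$$\mathbb E\exp\big(\tfrac12\|\sqrt N-\sqrt{np}\|_\circ^2\big)\le4e,\qquad\mathbb E\exp\big(\tfrac12\|\sqrt{np}-\sqrt{nu}\|_\circ^2\big)\le4e.\tag{6.3}$$

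### 6.1. Proof of Theorem 4

Put $L=4000$ and $h=\lfloor r/L\rfloor\ge1$. Call a probability vector on $S$ *spread* if at least $3h$ of its entries are at most $1/m$ and, for every $j\le h$, at least $3j$ of its entries are at least $1/m+w_j/160$.

**Lemma 13** *A Dirichlet vector $V$ as in Definition 3 is spread with probability at least $1/2$.*

**Proof** Put $\kappa=n/m$, $\sigma=\max\{1,\sqrt\kappa\}$ and $\beta=\min\{\kappa,\sqrt\kappa\}/8$. Note that $nw_j=\sigma\sqrt{\lambda_j}+\lambda_j$. We first show that $G\sim{\rm Gamma}(\kappa)$ satisfies, for $\lambda\ge1$,
$$\mathbb P\Big(G\ge\kappa+\frac{\sigma\sqrt\lambda+\lambda}4\Big)\ge\frac{\min\{1,\kappa\}e^{-\lambda}}{40},\qquad\mathbb P(G\le\kappa-\beta)\ge\frac1{12}.\tag{6.4}$$

Let $\phi$ be the density of $G$, and suppose $\kappa\ge1$. Stirling's formula gives $\phi(\kappa)\ge1/(3\sqrt\kappa)$. For $t\ge0$,
$$\frac{\phi(\kappa+t)}{\phi(\kappa)}=(1+t/\kappa)^{\kappa-1}e^{-t}\ge\exp\Big(-\min\Big\{t,\ \frac{t^2}{2\kappa}+\frac t\kappa\Big\}\Big).$$
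On the interval of length $\sqrt\kappa$ starting at $t=(\sqrt{\kappa\lambda}+\lambda)/4$, the minimum is at most $\lambda+5/2$. To see this, use its second argument when $\lambda\le\kappa$ and its first otherwise. Integration gives the first inequality. For the second, integrate $\phi(\kappa-t)\ge e^{-t^2/\kappa}\phi(\kappa)$ over $\sqrt\kappa/8\le t\le\sqrt\kappa/2$.

If $\kappa<1$, then $\phi(x)\ge\kappa x^{\kappa-1}e^{-x}$. Its integral over $[1+\lambda/2,2+\lambda/2]$ is at least $\kappa e^{-\lambda}/(2e^2)$. Its integral over $[0,7\kappa/8]$ is at least $e^{-1}(7\kappa/8)^\kappa>1/5$. This proves (6.4).

Write $V_k=G_k/\Sigma$, where the $G_k$ are independent copies of $G$ and $\Sigma$ is their sum. By (6.4), the expected number of $k$ with $G_k\ge\kappa+nw_{Lj}/4$ is at least $Lj/(40e)\ge36j$. Chernoff's and Chebyshev's inequalities show that the following hold together, except with probability at most $\sum_{j\ge1}e^{-36j/8}+e^{-m/96}+1/16<1/2$:

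- for each $j\le h$, at least $3j$ indices have $G_k\ge\kappa+nw_{Lj}/4$;
- at least $m/24\ge3h$ indices have $G_k\le\kappa-\beta$;
- $|\Sigma-n|\le4\sqrt n$.

Since $r\ge4000$, the last condition gives $\Sigma\le2n$ and $|\Sigma/m-\kappa|\le\beta\le nw_{Lj}/8$. Indices of the second kind therefore have $V_k\le1/m$. Those of the first kind have $V_k-1/m\ge w_{Lj}/16\ge w_j/160$, because $1+\ln L\le10$. ■

The next lemma shows that rearrangements of any spread vector detect both terms of $\Gamma$.

**Lemma 14** *Let $v$ be spread, let $b\in[1/4,1]$, and put $g(z)=u^\top A_Sz+b\,z^\top A_Sz$. Then*
$$\max_\pi g(v^\pi-u)-\min_\pi g(v^\pi-u)\ge c\,\Gamma(A_S)-12\|v-u\|_2^2.$$

**Proof** *Step 1: sparse witnesses.* Let $\mathcal B'$ be the convex hull of the signed permutations of $(w_1,\dots,w_h,0,\dots,0)$. The majorization criterion gives $\mathcal B\subseteq(r/h)\mathcal B'\subseteq2L\mathcal B'$. Hence there are extreme points $x^0,x^1,x^2$ of $\mathcal B'$ with
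$$u^\top A_S\Pi x^0\ge c\,\Gamma_1(A_S),\qquad(x^1)^\top\Pi A_S\Pi x^2\ge c\,\Gamma_2(A_S).\tag{6.5}$$
Choose $R\subset S$ of size $3h$ containing their supports. For $i\in R$, put $\omega_i=\max_l|x_i^l|+2w_h$. By (6.1), the mean of each $x^l$ has magnitude at most $2w_h$, so $|(\Pi x^l)_i|\le\omega_i$.

The $j$-th largest $\omega_i$ is at most $3w_{\lceil j/3\rceil}$. Put $\eta=1/480$. Since $v$ is spread, we can assign to each $i\in R$ two entries $z_i^-\le0$ and $z_i^+\ge\eta\omega_i$ of $v-u$, using no entry twice.

*Step 2: rounding a box to rearrangements.* For $t\in\mathbb R^R$, let $Et\in\mathbb R^S$ agree with $t$ on $R$, be constant on $S\setminus R$, and have sum zero. The map $E$ is linear, and $\|Ee_i\|_1=2$.

Fix $t$ in the box $Q=\prod_{i\in R}[0,\eta\omega_i]$. Construct a random rearrangement $Z$ of $v-u$ as follows. Independently for $i\in R$, choose $Z_i\in\{z_i^-,z_i^+\}$ with mean $t_i$. Place all unused entries on $S\setminus R$ in uniformly random order. Then $\mathbb E[Z\mid Z_R]=EZ_R$ and $\mathbb EZ=Et$.

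The covariance matrix of $EZ_R$ is $\sum_i\operatorname{Var}(Z_i)(Ee_i)(Ee_i)^\top$. Its absolute entries sum to at most $4\|v-u\|_2^2$. Given $Z_R$, the other coordinates are exchangeable and have a fixed sum. The absolute entries of their conditional covariance matrix therefore sum to twice its trace, which is at most $2\|v-u\|_2^2$. As the entries of $A$ lie in $[0,1]$,
$$|\mathbb Eg(Z)-g(Et)|\le6\|v-u\|_2^2.$$
It remains to show that the oscillation $O=\max_Qg\circ E-\min_Qg\circ E$ is at least $c\,\Gamma(A_S)$.

*Step 3: extrapolation.* Parametrize any segment of $Q$ centred at the centre of $Q$ by $\tau\in[-1,1]$. Along it, $g\circ E=a_0+a_1\tau+a_2\tau^2$ with $|a_1|+|a_2|\le O$. Thus the oscillation on the threefold dilation of $Q$ about its centre is at most $18O$. Since $g(0)=0$, we obtain $|g(Et)|\le18O$ whenever $|t_i|\le\eta\omega_i$ for all $i$.

Each $\Pi x^l$ is constant outside $R$ and has sum zero, so it is the image under $E$ of its restriction to $R$. Consequently $|g(\pm\eta\Pi x)|\le18O$ for $x=x^0$ and $x=(x^1\pm x^2)/2$. Taking the odd part of $g$ at the first vector, and polarizing its even part at the other two, gives
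$$\eta\,u^\top A_S\Pi x^0\le18O,\qquad b\eta^2(x^1)^\top\Pi A_S\Pi x^2\le36O.$$
The claim follows from (6.5). ■

**Proof [Proof of Theorem 4]** Draw $N$ from its marginal law in Definition 3. Given $N$, draw $D\sim{\rm Dirichlet}(N)$, with zero mass on empty cells. Independently of $(N,D)$ and of each other, draw $V\sim{\rm Dirichlet}(n/m,\dots,n/m)$, $\theta\sim{\rm Beta}(n,n)$ and a uniform permutation $\pi$ of $S$.

Additivity of gamma variables shows that, given $N$, the vector $(1-\theta)D+\theta V$ is Dirichlet with parameters $N_k+n/m$. This is the posterior law of $p$ (Ferguson, 1973).

Take $b=\mathbb E\theta^2$ in Lemma 14. Let $V^+$ and $V^-$ be rearrangements of $V$ that maximize and minimize $g(\cdot-u)$, with ties broken by a fixed rule. Put
$$p^\pm=(1-\theta)D+\theta(V^\pm)^\pi,\qquad Y=F_{A^\pi}(p^+)-F_{A^\pi}(p^-).$$

Each $(V^\pm)^\pi$ is a uniform rearrangement of the exchangeable vector $V$. It therefore has the law of $V$, and it is independent of $(N,D,\theta)$. Hence each pair $(p^\pm,N)$ has the law of $(p,N)$ in Definition 3. In particular, $N$ given $p^\pm$ is ${\rm Mult}(n,p^\pm)$.

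Given $p^+$, the conditional law of $A^\pi$ given $N$ is a randomized rule for selecting a table from the counts. Such a rule is a mixture of deterministic ones. By Definition 2, $I(A^\pi,N)$ contains $F_{A^\pi}(p^+)$ with probability at least $1-\delta$. The same holds for $p^-$. Since $\pi$ is independent of $N$, the Cauchy–Schwarz inequality gives
$$\mathcal W(I;A,S)\ge\mathbb EY-\sqrt{2\delta\,\mathbb EY^2}.$$

Lemma 12(b), (6.2) and (6.3) give $\mathbb EY^2\le C\,\Gamma(A_S)^2$. For the mean, expand the quadratic forms and use $\mathbb ED=u$ and $\mathbb E\theta=1/2$. This yields
$$\mathbb E[Y\mid V,\pi]=g(V^+-u)-g(V^--u)\ge0.$$
Also $\mathbb E\|V-u\|_2^2=(1-1/m)/(n+1)\le1/n$. Lemmas 13 and 14 now give $\mathbb EY\ge c\,\Gamma(A_S)-12/n$. Choosing $\delta_0$ small enough proves (a).

For (b), the triangle inequality shows that one of the two signs satisfies
$$\mathbb E|F_{A^\pi}(p^\pm)-F_{A^\pi}(\hat p)|\ge\tfrac12\mathbb EY.$$
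Fix a value of $p^\pm$ and a deterministic rule $N\mapsto\pi$ for which the expectation is at least this large. They define the required distribution and algorithm on $\mathcal Z=[K]$. ■

### 6.2. Proof of Theorem 5

**Proof [Proof of Theorem 5]** (a) Put $\tau=\mathbb ET$, so that $\tau\ge(1-e^{-1})\sum_k\min\{1,np_k\}$. By Lemma 11, the first sum in (4.2) at $q=p$ has expectation at most $5\tau$. It exceeds $15\tau/\delta$ with probability at most $\delta/3$.

Occupancy indicators are negatively correlated, so $\operatorname{Var}T\le\tau$. If $\tau>12/\delta$, Chebyshev's inequality gives $\mathbb P(T<\tau/2)\le\delta/3$. Otherwise we use $T\ge1$. In both cases $\tau\le12T/\delta$ with probability at least $1-\delta/3$.

Let $M=\sum_{k\notin\mathcal T_{\mathbf s}}p_k$. Add one independent example, and let $T_1'$ count the singleton cells in the enlarged sample. If the new example is alone in its cell, then $T_1'=T_1+1$. By exchangeability,
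$$\mathbb E\frac M{T_1+1}=\mathbb E\frac{\mathbb I(z_{n+1}\text{ is alone in its cell})}{\max\{T_1',1\}}\le\frac1{n+1}.$$
The second constraint thus fails with probability at most $\delta/3$. A union bound and (3.1) prove (a).

(b) For any $S\supseteq\mathcal T_{\mathbf s}$, define
$$\rho_S=\Big(1+\|\sqrt N-\sqrt{nu}\|_\circ+\sqrt{2\ln(500/\delta^2)}\Big)^2.$$
Put $M_S=0$ if $S=[K]$, and $M_S=3(T_1+1)/(\delta n)$ otherwise.

Let $q\in\mathcal P_{\mathbf s}$ have restriction $q_S$ to $S$. Since $T\le r$, Lemma 12 and the triangle inequality give $q_S-u\in\rho_S\mathcal B$. The probability vector $q'=u+\Pi(q_S-u)$ is obtained by spreading the mass of $q$ outside $S$ uniformly over $S$. Thus $\|q-q'\|_1\le2M_S$, and (6.2) gives
$$I_*(A,N)\subseteq\Big\{x:\ |x-F_A(u)|\le2\rho_S^2\,\Gamma(A_S)+4M_S\Big\}.\tag{6.6}$$

By (6.3), $\mathbb E\rho_S^2\le C_\delta$, which settles the case $S=[K]$. If $\kappa=n/m\ge3\ln m$, the gamma comparison in Lemma 11 gives
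$$\mathbb ET_1\le2m\,\mathbb E2^{-N_k}\le2m\,\mathbb Ee^{-np_k/2}\le2m(2/3)^\kappa\le2\qquad(k\in S).$$
Hence $\mathbb EM_S\le9/(\delta n)$. ■

### 6.3. Proof of Theorem 8

We use Grothendieck's inequality (see Alon and Naor, 2006): for every real matrix $B$ and all unit vectors $X_i,Y_j$,
$$\sum_{i,j}B_{ij}\langle X_i,Y_j\rangle\le2\max_{x,y\in\{\pm1\}^m}x^\top By.$$

**Proof [Proof of Theorem 8]** Suppose $m=|S|\le n$. Maximize $\sum_{i,j}(\Pi A_S\Pi)_{ij}\langle X_i,Y_j\rangle$ over vectors subject to the following constraints. For every $j$, the $j$ largest values of $\|X_i\|^2$ sum to at most $\sum_{i\le j}w_i^2$, and likewise for the $Y_i$. This is a semidefinite program of polynomial size.

Signed permutations of $w$ are feasible, so its value is at least $\Gamma_2(A_S)$. By (6.1), the $j$-th largest length in either feasible family is at most $\sqrt5w_j$ for every $j\le m$. This is where $m\le n$ is used. Absorbing the lengths into the matrix and applying Grothendieck's inequality bounds the value by $10\Gamma_2(A_S)$. The value is also at least $w_1^2\max_{i,j}|(\Pi A_S\Pi)_{ij}|$, so polynomially many bits of precision suffice. Since $\Gamma_1$ and $\rho_S$ are computed by sorting, we can compute an interval containing the right side of (6.6) and at most $C$ times as long.

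Let $I$ be the intersection of $[0,1]$, this interval for $S=\mathcal T_{\mathbf s}$ and, if $K\le n$, this interval for $S=[K]$. It contains $I_*$, so it is a $\delta$-certificate.

For $S=[K]$ and $K\le n$, the width bound follows as in Theorem 5. If $\kappa=n/m\ge3\ln m$, the same argument applies on the event $\mathcal T_{\mathbf s}=S$. The complement has probability at most
$$m\,\mathbb Ee^{-np_k}\le m2^{-\kappa}\le\frac{\kappa\,e^{(2/3-\ln2)\kappa}}n\le\frac Cn,$$
and there the length is at most one. ■

### 6.4. Proof of Theorem 9

We need the following result. Its reduction is deterministic, so it extends to randomized algorithms under the randomized hypothesis.

**Proposition 15 (Manurangsi, 2017)** *There is an absolute constant $C_0$ such that, under the exponential time hypothesis, no polynomial-time algorithm can distinguish the following cases, given a graph on $\nu$ vertices and an integer $k$: the graph contains a $k$-clique, or every $k$-vertex subgraph has edge density at most $\nu^{-1/(\ln\ln\nu)^{C_0}}$.*

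**Proof [Proof of Theorem 9]** Let $H$ be the adjacency matrix of a graph on $\nu$ vertices, and let $20\le k<\nu$. Replace every vertex by $d=\nu^{\lceil1/\gamma\rceil}$ cells, and let $A$ copy the corresponding entries of $H$. Put $K=\nu d$, $n=kd$ and $S=[K]$. Then $n<K\le n^{1+\gamma}$ and $n\le\nu^{3/\gamma}$.

Intersecting $I$ with $[0,1]$ preserves validity and does not increase its width. After doing so, we can estimate $\mathcal W(I;A,[K])$ to any constant accuracy in randomized polynomial time, with error probability tending to zero. Indeed, $\pi$ is uniform and $N$ can be sampled with a Pólya urn.

*Graphs with a clique.* Suppose the graph has a $k$-clique and $F_A(u)\le3/4$. Let $q$ be uniform on the $n$ cells above the clique. Then $q-u\in\mathcal B$, because its entries have magnitude at most $1/n$ and its $\ell_1$ norm is at most $2$. Also $F_A(q)-F_A(u)\ge1/4-1/k\ge1/5$. By (6.2), $\Gamma(A)\ge1/10$. Theorem 4 gives $\mathcal W(I;A,[K])\ge2c_*$ for large $n$, where $c_*>0$ is absolute.

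*An upper bound on $\Gamma$.* Let $\mathcal D=\{y\in\mathbb R^\nu:\|y\|_1\le1,\ \|y\|_\infty\le1/k\}$. Its extreme points have exactly $k$ nonzero entries, each equal to $\pm1/k$. For $x\in\mathcal B$, we have $\|\Pi x\|_1\le8$ and $\|\Pi x\|_\infty\le4\ln(en)/n$. Summing coordinates over the cells above each vertex sends $\Pi x$ into $8\ln(en)\mathcal D$ and $u$ into $\mathcal D$. Since $\Gamma$ is unchanged by subtracting a constant matrix, every $a\in\mathbb R$ satisfies
$$\Gamma(A)\le72\ln^2(en)\max_{y,y'\in\mathcal D}y^\top(H-aJ)y'.\tag{6.7}$$

*Planted clique.* Take $k=\lceil\nu^{1/3}\rceil$, $a=1/2$ and $H\sim G(\nu,1/2)$. For fixed extreme points $y,y'$, the diagonal contributes at most $1/(2k)$. By Hoeffding's inequality, the rest exceeds $t$ with probability at most $e^{-k^2t^2}$. There are at most $(2\nu)^{2k}$ pairs of extreme points. With probability tending to one, the maximum in (6.7) is therefore at most $C\sqrt{\ln(2\nu)/k}$.

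Since $k^{-1/2}\le n^{-\gamma/18}$, Theorem 5 then gives $\mathcal W(I_*;A,[K])\le n^{-\gamma/20}$ for large $\nu$. If the conclusion of the theorem failed with $c=c_*$, these graphs would have $\mathcal W(I;A,[K])<c_*$. A planted graph has $F_A(u)\le3/4$ with probability tending to one, and hence has width at least $2c_*$. Estimating the width would distinguish the two distributions, a contradiction.

*Exponential time hypothesis.* Take an instance of Proposition 15 and write $\zeta$ for its density threshold. Instances with $k<20$ can be solved directly. Otherwise, double the number of vertices by adding isolated ones. This preserves both cases and ensures $k<\nu$ and $F_A(u)\le1/4$.

In the low-density case, averaging over $k$-subsets shows that every set of at least $k$ vertices has density at most $\zeta$. The supports of two extreme points of $\mathcal D$ have a union of size between $k$ and $2k$. With $a=0$, the maximum in (6.7) is thus at most $4\zeta$. Theorem 5 gives $\mathcal W(I_*;A,[K])\le n^{-1/(\ln\ln n)^{C_0+1}}$ for large $n$. The same test now contradicts Proposition 15. ■

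## 7. Conclusion

Under the Dirichlet benchmark of Definition 3, the seminorm $\Gamma$ determines how far a loss-dependent robustness bound can be improved on each table, up to constants and an additive $O(1/n)$. This holds when the support is the whole partition or is well covered by the sample. The first term of $\Gamma$ measures variation among row means and can always be computed by sorting. The second measures pairwise interaction, and under standard hypotheses it prevents polynomial-time optimality when the number of cells may exceed $n$ by a polynomial factor.

Our upper bound is valid for every distribution, but we have not proved it optimal around distributions with very unequal cell probabilities. The complexity for $n<K\le n^{1+o(1)}$ is also not settled here. Finally, the lower bounds do not restrict analyses that use further information about the algorithm, such as its stability.

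## References

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

P. C. Bellec, G. Lecué, and A. B. Tsybakov. Slope meets Lasso: Improved oracle bounds and optimality. *The Annals of Statistics*, 46(6B), 2018.

A. Bellet and A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 151:259–267, 2015.

Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

V. Bhattiprolu, E. Lee, and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. In *STOC*, 2021.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36(2):844–874, 2008.

D. Cohen, A. Kontorovich, and G. Wolfer. Learning discrete distributions with infinite support. In *NeurIPS*, 2020.

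V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1(2):209–230, 1973.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. In *ICLR*, 2024a.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024b.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, pages 10866–10894, 2022.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

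A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

J. Qian, R. Fruit, M. Pirotta, and A. Lazaric. Concentration inequalities for multinoulli random variables. arXiv:2001.11595, 2020.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In *STOC*, 2016.

B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67(6), 2021.

T. Wang, Q. Berthet, and Y. Plan. Average-case hardness of RIP certification. In *NeurIPS*, 2016.

D. Wu, R. Wu, and Y. Lei. Data-dependent algorithmic robustness analysis of pairwise learning. In *ACML*, 2025.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.
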